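\documentclass{IEEEtran}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand\eps{\varepsilon}
\newcommand\T{\mathcal{T}}
\newcommand\GK{C_{\mathsf{GK}}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\title{\huge\bf A coin-tossing proof of the G\'acs--K\"orner theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The G\'acs--K\"orner theorem identifies the common information of two
finite-valued random variables $X$ and $Y$ as the entropy of the label of
the block of their probability matrix in which they fall. We derive it from
the basic Shannon inequalities and one coupling: within a block, $(X,Y)$ can
be coupled with finitely many independent coin tosses so that revealing all
but any one of the tosses makes $X$ or $Y$ constant. The proof needs no
single-letterization, cardinality bound or compactness argument.
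\end{abstract}

\section{Preliminaries}\label{sec:prelim}

G\'acs and K\"orner \cite{GK} determined the rate at which the observers of
two correlated memoryless sources can produce the same randomness without
communicating. Throughout this note the sources $X$ and $Y$ take finitely
many values, and $(X^n,Y^n)$ stands for $n$ independent copies of the pair.
As in \cite{Cs}, the \emph{common information} $\GK(X;Y)$ is the supremum of
the numbers $R$ such that, for every $\eps>0$, some $n$ and some discrete
random variable $Z$ satisfy
\begin{equation}\label{eq:def}
\begin{gathered}
  H(Z)>n(R-\eps),\\
  H(Z|X^n)<n\eps,\qquad H(Z|Y^n)<n\eps .
\end{gathered}
\end{equation}

Call a pair $(x,y)$ of positive probability a \emph{cell}. A \emph{walk} is
a sequence of cells in which any two consecutive ones have the same $x$ or
the same $y$. Two cells belong to the same \emph{block} if a walk joins
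them. Let $K$ be the label of the block containing $(X,Y)$. It is a function
of $X$ and also a function of $Y$, hence
\begin{equation}\label{eq:split}
   I(X;Y)=H(K)+I(X;Y|K).
\end{equation}

\begin{theorem}[G\'acs--K\"orner]\label{thm:GK}
$\GK(X;Y)=H(K)$. In particular,
\begin{enumerate}
\item $\GK(X;Y)=0$ if and only if there is a single block;
\item $\GK(X;Y)=I(X;Y)$ if and only if $X$ and $Y$ are independent given $K$.
\end{enumerate}
\end{theorem}

Csirmaz \cite{Cs} states the result in terms of the \emph{tension region} of
Prabhakaran and Prabhakaran \cite{PP}. In his version this region,
$\T(X;Y)$, consists of the points
$$
  (s,t,r)=\bigl(I(X;Z|Y),\,I(Y;Z|X),\,I(X;Y|Z)\bigr)
$$
for arbitrary $Z$. We prove this form as well.

\begin{theorem}[G\'acs--K\"orner, tension form]\label{thm:T}
\leavevmode
\begin{enumerate}
\item If there is a single block, then $(0,0,r)\in\T(X;Y)$ only for
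$r=I(X;Y)$.
\item If $X$ and $Y$ are independent given $K$, then $\T(X;Y)$ contains the
origin. Otherwise it has positive distance from the origin.
\end{enumerate}
\end{theorem}

The shortest earlier route to Theorem \ref{thm:GK} that we know has four
steps. One reduces $n$ copies to a single copy, bounds the alphabet of $Z$
by Carath\'eodory's theorem, passes to $\eps=0$ by compactness, and applies
the double Markov lemma; see \cite{AK,CK,PP}. The proof in \cite{Cs} takes
this route, and settles the second part by a non-Shannon inequality and a
perturbation of the Ingleton expression. Other versions of the theorem have
been obtained from the tensorization of maximal correlation \cite{Wi} or of
hypercontractivity \cite{AG,Ra}.

We go directly to a linear inequality: for some integer $m$ depending only
on the distribution of $(X,Y)$, and for all $n$ and $Z$,
\begin{equation}\label{eq:main}
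  I(X^nY^n;Z|K^n)\le m\bigl(I(X^n;Z|Y^n)+I(Y^n;Z|X^n)\bigr).
\end{equation}
This strategy is due to Romashchenko \cite{Ro} and to K.~and Y.~Makarychev
\cite{MM}, whose work is the closest to ours. For a single block,
(\ref{eq:main}) is proved in \cite{MM} by linking $(X,Y)$ to an independent
pair through a chain of conditionally independent pairs. Building that chain
takes ten lemmas, which include a density argument, an open mapping argument
and an induction on the shape of the support. Our contribution is to replace
the chain by one explicit coupling.

\smallskip

The proof has two ingredients. The first is a well-known Shannon inequality,
on which \cite{Ro} and \cite{MM} also rely. Let $W$ be finite-valued, and
let $Z$ be jointly distributed with $n$ independent copies $W^n$ of $W$. For
a function $A$ of $W$ put
$$
   h(A)=I(W^n;Z|A^n),
$$
where $A^n$ lists the values of $A$ on the $n$ copies.

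\begin{lemma}\label{lem:sub}
If $A$, $B$, $C$ are functions of $W$, and $A$ and $B$ are independent given
$C$, then $h(C)\le h(A)+h(B)$.
\end{lemma}
\begin{proof}
As $A^n$ and $B^n$ are independent given $C^n$, we may drop the
superscripts. The chain rule gives $h(C)=I(A;Z|C)+h(AC)$; in particular,
enlarging the argument of $h$ cannot increase its value. Since $I(A;B|C)=0$,
$$
   I(A;Z|C)\le I(A;ZB|C)=I(A;Z|BC)\le h(BC).
$$
Thus $h(C)\le h(BC)+h(AC)\le h(B)+h(A)$.
\end{proof}

The second ingredient is the coupling.

\begin{lemma}\label{lem:coins}
For some $m\ge1$ there are fair bits $\xi_1,\dots,\xi_m$, jointly
distributed with $(X,Y)$, such that
\begin{itemize}
\item[(i)] $K,\xi_1,\dots,\xi_m$ are mutually independent;
\item[(ii)] given any values of $K$ and of any $m-1$ of the bits, at least
one of $X$ and $Y$ is constant.
\end{itemize}
\end{lemma}

Which of the two is constant may depend on the given values. A familiar
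instance is $X=\min\{\xi_1,\xi_2\}$, $Y=\max\{\xi_1,\xi_2\}$, the ``ringing
bells'' distribution that violates Ingleton's inequality, see \cite{CC}. In
general, we let the number of ones among the bits move $(X,Y)$ along a walk
through the block, so slowly that one bit accounts for at most one step. The
device of spreading the probabilities of the cells along a walk also occurs
in \cite[Lemma 10]{MM}.

\section{The G\'acs--K\"orner theorem}\label{sec:proof}

We first deduce (\ref{eq:main}) from the two lemmas and read off both
theorems. Then we construct the coupling. A closing remark estimates $m$.

\begin{proof}[Proof of (\ref{eq:main})]
Take $W=(X,Y,\xi_1,\dots,\xi_m)$ from Lemma \ref{lem:coins}. Given
$(X^n,Y^n,Z)$, supply each copy of $(X,Y)$ with its own $m$ bits, drawn with
fresh randomness from their conditional distribution given that copy. This
yields $n$ independent copies of $W$, and the bits are independent of $Z$
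given $X^nY^n$. Therefore (\ref{eq:main}) reads
$h(K)\le m\bigl(h(Y)+h(X)\bigr)$.

Let $B_j$ consist of $K$ and all bits except $\xi_j$. By (ii), $X$ and $Y$
are independent given $B_j$, so Lemma \ref{lem:sub} gives
$$
   h(B_j)\le h(X)+h(Y)\qquad(1\le j\le m).
$$
What remains is a form of Han's inequality \cite{Han}. Let
$A_j=(K,\xi_{j+1},\dots,\xi_m)$. By (i), $A_{j-1}$ and $B_j$ are independent
given $A_j$, so the same lemma gives
$$
   h(A_j)\le h(A_{j-1})+h(B_j)\qquad(2\le j\le m).
$$
As $A_1=B_1$ and $A_m=K$, we get
$h(K)\le\sum_j h(B_j)\le m\bigl(h(X)+h(Y)\bigr)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:GK}]
The choice $Z=K^n$ shows $\GK\ge H(K)$. Conversely, if $Z$ satisfies
(\ref{eq:def}), then both informations on the right of (\ref{eq:main}) are
below $n\eps$, whence
\begin{align*}
  H(Z)&\le H(K^n)+I(X^nY^n;Z|K^n)+H(Z|X^nY^n)\\
      &\le nH(K)+(2m+1)\,n\eps .
\end{align*}
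So $R\le H(K)+(2m+2)\eps$ for every $\eps>0$, and $\GK=H(K)$. Part 1) is
immediate, and part 2) follows from (\ref{eq:split}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:T}]
Let $Z$ generate the point $(s,t,r)$. Expanding into entropies, and using
(\ref{eq:main}) with $n=1$, we have
$$
   I(X;Y)+s+t-r=I(XY;Z)\le H(K)+m(s+t).
$$
If $s=t=H(K)=0$, then $I(XY;Z)=0$ and $r=I(X;Y)$, which is part 1). In
general, (\ref{eq:split}) turns the display into
$$
   r+(m-1)(s+t)\ge I(X;Y|K).
$$
When $I(X;Y|K)>0$, this closed half-space misses the origin. When
$I(X;Y|K)=0$, the choice $Z=K$ generates the origin.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:coins}]
In each block choose a walk $c_1,\dots,c_\ell$ visiting all of its cells.
Cut $[0,1)$ into consecutive half-open intervals $J_1,\dots,J_\ell$, where
the length of $J_i$ is the conditional probability of $c_i$ in the block,
divided by the number of times this cell occurs in the walk. Let $\delta>0$
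be the smallest of these lengths over all blocks, and put
$m=\lceil4/\delta^2\rceil$. Cut $[0,1)$ a second time, into consecutive
half-open intervals $L_0,\dots,L_m$ of lengths\footnote{For this standard
estimate let $v=\lceil m/2\rceil$. The largest length is
$\prod_{i=1}^v\frac{2i-1}{2i}$, and its square is at most
$\prod_{i=1}^v\frac{2i-1}{2i+1}=\frac1{2v+1}$.}
$$
   |L_a|=\binom ma2^{-m}\le\frac1{\sqrt m}\le\frac\delta2 .
$$

Draw $K$, and independently a uniform point $U\in[0,1)$. Using the walk of
block $K$, set $(X,Y)=c_i$ if $U\in J_i$. If $U\in L_a$, choose
$(\xi_1,\dots,\xi_m)$ uniformly among the strings with exactly $a$ ones. Then
$(X,Y)$ has the required distribution, and every string has probability
$2^{-m}$ whatever the value of $K$. This proves (i).

Now fix $K$ and $m-1$ of the bits, and suppose that $a$ of these bits are
ones. Then $U$ lies in $L_a\cup L_{a+1}$, an interval of length at most
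$\delta$. Every $J_i$ has length at least $\delta$, so this interval meets
only one $J_i$, or two consecutive ones. Hence $(X,Y)$ is confined to one
cell or to two consecutive cells of the walk, and such cells have the same
$x$ or the same $y$. This proves (ii).
\end{proof}

Both theorems are now proved.

\medskip

\noindent\emph{Remark.} Let $p$ be the smallest conditional probability of a
cell in its block. Then (\ref{eq:main}) holds with $m=\lceil16/p^2\rceil$.
Indeed, view the cells of a block as the edges of a connected bipartite
graph on its $x$ and $y$ values, and double every edge. An Euler tour is a
walk in which each cell occurs exactly twice, so we may take $\delta=p/2$.
A bound of the same quadratic order is known for maximal correlation
\cite{Mo}.

As a function of $p$ alone, this value of $m$ is optimal up to an absolute
factor. Let $T$ be uniform on $\{1,\dots,N\}$, $X=\lfloor T/2\rfloor$ and
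$Y=\lceil T/2\rceil$. There is a single block, and $p=1/N$. Given $T$, let
the bit $Z$ be one with probability $\theta=\frac14+\frac T{2N}$. For
$u,v\in[\frac14,\frac34]$ the binary divergence $D(u\Vert v)$, in nats, lies
between $2(u-v)^2$ and $\frac{16}3(u-v)^2$, by Pinsker's inequality and the
$\chi^2$ bound. Thus
$$
   I(XY;Z)\ge2\operatorname{Var}\theta=\frac{N^2-1}{24N^2}.
$$
On the other hand, $\theta$ is within $1/(4N)$ of its conditional mean given
$X$, and likewise given $Y$. So $I(Y;Z|X)$ and $I(X;Z|Y)$ are at most
$1/(3N^2)$, and (\ref{eq:main}) with $n=1$ forces $m\ge(p^{-2}-1)/16$.

\end{document}
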